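\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}

\title{Too Many Giraffes: AdaGAN on Long-Tailed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaGAN \cite{adagan} repairs the missing modes of a generative model by training further models on reweighted data and mixing them. We ask whether it converges when every run of the base generator collapses onto a bounded number of modes, and we find that the tail of the data decides. With equal mixture weights and an unbiased generator, AdaGAN is consistent if and only if $n$ modes can cover all but $o(1/n)$ of the data. We prove this for isolated modes and for arbitrary Gaussian location mixtures. For Zipf frequencies $p_i\sim ci^{-s}$ with $s<2$, the mixture becomes asymptotically singular to the data, although plain bagging converges. No nonincreasing, nonsummable schedule of mixture weights prevents this. We compute the exact asymptotic error for every $s>1$, and we restore consistency by using different weights for the reweighting and for the mixing.
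\end{abstract}

\section{Introduction}

Suppose that a collection of photographs contains a great many cats and dogs, some giraffes, a handful of okapis, and so on through a long list of ever rarer species. Suppose also that our generative model learns only a few species per training run. This is the situation for which Tolstikhin et al.\ \cite{adagan} designed AdaGAN. After each run it shifts the weight of the training set towards the animals that the current mixture produces too rarely, and then it trains one more component.

If the list of species is short, this works as intended. If it is long, some animals are always missing altogether, and they look more urgent than cats, which are only underrepresented. The algorithm may then spend round after round on new species. Each receives a full share of the mixture, far more than it has in the data, while the share of cats decays. Does AdaGAN ever come back to the cats?

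The guarantees in \cite{adagan} do not say. They assume that the error of the base generator on each reweighted target is a fraction of the current error of the mixture. A generator that collapses, as a GAN \cite{gan} often does, need not become more accurate as the mixture improves. In this work we analyse the unmodified algorithm with such a generator and determine exactly when it converges.

\subsection{Boosting a Generator That Collapses}

The mechanism is already visible in the reweighting formula. To add a component of weight $\beta$ to a mixture $P_g$, AdaGAN trains it on
\[
\tfrac1\beta\bigl(\lambda\,dP_d-(1-\beta)\,dP_g\bigr)_+ ,
\]
where $P_d$ is the data distribution and $\lambda\le1$ is a normalizing constant. One may picture a volume $\beta$ of water poured over the graph of $(1-\beta)dP_g/dP_d$ and settling at level $\lambda$. Only submerged points are used for training. If the mixture misses a mass $\delta$ of the data, the missing region alone holds a volume $\lambda\delta$, so $\lambda\le\beta/\delta$. After $T$ rounds with equal weights we have $\beta=1/T$, and $\delta$ is at least the mass $\tau(O(T))$ that the best $O(T)$ modes leave out. The level is therefore small whenever $T\tau(T)$ is large.

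We show that this is the only obstruction, and we describe what happens on either side of it.
\begin{itemize}
\item The mixture always approaches $\lambda P_d$ uniformly. Its total variation error is $1-\lambda+o(1)$, and the remaining mass escapes into the tail (Theorem~\ref{th:shape}).
\item For unbiased generators of bounded capacity, the error tends to $0$ if and only if $n\tau(n)\to0$. It tends to $1$ if $n\tau(n)\to\infty$ (Theorem~\ref{th:main}). For Gaussian components in $\R^d$ and tails $P_d(|x|>u)\asymp u^{-\alpha}$ of Student type, convergence holds exactly when $\alpha\ge d$.
\item Other monotone, nonsummable mixture weights can move the threshold only by a logarithm (Theorem~\ref{th:schedule}). Pouring more water than the new component will carry removes it (Theorem~\ref{th:repair}).
\item On Zipf data with exponent $s$ and one mode per run, AdaGAN converges for $s>2$ and beats bagging for $s>4$. For $p_i=6/(\pi i)^2$ its error tends almost surely to $0.610\ldots$ (Theorem~\ref{th:zipf}).
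\item On compactly supported Gaussian mixtures, AdaGAN removes the blur of a Gaussian kernel generator at the rate $T^{-2/(d+4)}$, which is sharp up to a logarithm (Theorem~\ref{th:gauss}).
\end{itemize}

\subsection{Related Work}

The reweighting rule and the inequality $\lambda\le\beta/\delta$ are from \cite[Theorem 1]{adagan}. Zhong et al.\ \cite{zhong} point out that the weak learning condition of \cite{adagan} can be unrealistic. They give a different algorithm, which covers the data up to a constant factor if every component is within a fixed small total variation distance of its target. Our generators need not meet that condition either, since their error is close to $1$ on a target spread over many modes. Grover and Ermon \cite{grover} and Cranko and Nock \cite{cranko} analyse multiplicative updates. We know of no earlier necessary and sufficient condition for the convergence of AdaGAN with generators of bounded capacity.

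Greedy methods that optimize each component against the divergence of the whole mixture have guarantees of a different kind \cite{libarron,campbell}. Campbell and Li \cite{campbell} also show that one step of Kullback--Leibler variational boosting can be degenerate, for instance on a Cauchy target. In our setting every step is well posed, and the failure is cumulative. Placing Gaussian components where the density ratio is most deficient is also the idea of incremental mixture importance sampling \cite{raftery}.

Our proofs borrow from several sources. Lemma~\ref{le:count} extends the upper quota argument from apportionment \cite{balinski}. Tracking a kernel norm of the accumulated error is familiar from the CLEAN algorithm \cite{schwarz} and from kernel herding \cite{herding}. With one mode per run, AdaGAN is a negatively reinforced urn. Such urns have been studied for finitely many colours \cite{kaur}, whereas our phenomenon needs infinitely many. For these we use classical occupancy asymptotics \cite{karlin,ghp}.

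\bigskip
Section~\ref{sec:theory} sets up the model and states the convergence criterion. Section~\ref{sec:weights} treats the choice of weights and the modified algorithm. Section~\ref{sec:toy} works out two families of examples. The longer proofs are in Appendix~\ref{app}.

\section{Convergence with Collapsing Generators}\label{sec:theory}

\subsection{Preliminaries and notations}

\paragraph{AdaGAN}
Let $\beta_1=1$ and $\beta_t\in(0,1)$ for $t\ge2$. In round $t$ the generator receives the target $R_t$ and returns a distribution $Q_t$, where
\begin{equation}\label{eq:ada}
dR_t=\tfrac1{\beta_t}\bigl(\lambda_t\,dP_d-(1-\beta_t)\,dP_{t-1}\bigr)_+,\qquad P_t=(1-\beta_t)P_{t-1}+\beta_tQ_t .
\end{equation}
Here $\lambda_t\in[\beta_t,1]$ normalizes $R_t$. As in the theory of \cite{adagan}, the reweighting is exact. We write
\[
\TV_t=\sup_A|P_t(A)-P_d(A)|=1-\int\min(dP_t,dP_d).
\]
The statements $\TV_t\to0$ and $\TV_t\to1$ are equivalent to the Jensen--Shannon divergence tending to zero and to its maximum, respectively.

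\paragraph{Two models of the data}
Each model has a kernel $k$, and for a measure $\xi$ we write $K\xi(x)=\int k(x,y)\,\xi(dy)$. The density of $P_d$ is denoted by $p$.
\begin{itemize}
\item \emph{Isolated modes.} The modes have disjoint supports and masses $p_1\ge p_2\ge\cdots$, and the generator reproduces perfectly any mode that it selects. We can thus take $\X=\{1,2,\dots\}$ with counting measure and $k(x,y)=\mathbf 1[x=y]$.
\item \emph{Gaussian modes.} Here $\X=\R^d$ and $k(x,y)=\phi(x-y)$, where $\phi$ is the standard normal density. We assume $p=K\nu$ for an arbitrary probability measure $\nu$, so modes may overlap. After rescaling, this includes every finite mixture of nondegenerate Gaussians.
\end{itemize}

\paragraph{Generators}
In round $t$ the generator chooses a probability measure $\xi_t$ of \emph{centres} and returns $dQ_t=K\xi_t$. We always assume that it places centres only at points of positive training weight: $\xi_t$ is concentrated on the set where the density in \eqref{eq:ada} is positive. The generator has \emph{capacity $m$} if each $\xi_t$ is supported on at most $m$ points. It is \emph{unbiased} if the conditional mean of $\xi_t$ given the past is $R_t$.

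The \emph{resampling generator}, which centres its components at $m$ independent draws from $R_t$, has both properties. For isolated modes we also consider the \emph{greedy generator}, which returns $R_t$ conditioned on its $m$ heaviest modes. By the data processing inequality, this minimizes every $f$-divergence to $R_t$ among distributions on $m$ modes.

\paragraph{The tail function}
For isolated modes let $\tau(n)=\sum_{i>n}p_i$. For Gaussian modes let $\rho_n=\sqrt{\log(en)}$ and
\[
\tau(n)=\inf\bigl\{P_d(W^c): W\text{ is a union of $n$ balls of radius }\rho_n\bigr\}.
\]
In both cases $\tau$ is nonincreasing and tends to $0$. The letter $C$ denotes constants that depend only on $d$.

\paragraph{Equal weights}
Except in Sections~\ref{sec:missing} and~\ref{sec:beta} we take $\beta_t=1/t$, the schedule preferred in the experiments of \cite{adagan}. Put $\mu_t=\xi_1+\dots+\xi_t$ and $S_t=K\mu_t$, so that $dP_t=S_t/t$. It costs nothing to allow the more general targets
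\begin{equation}\label{eq:level}
dR_t=r_t:=\frac{(L_tp-S_{t-1})_+}{v_t},\qquad\text{where }L_t\text{ solves }\int(L_tp-S_{t-1})_+=v_t .
\end{equation}
The deterministic \emph{volumes} $v_t$ are nondecreasing, $v_1=1$, and $v_t/t$ is nonincreasing with limit $0$. AdaGAN is the case $v_t\equiv1$, and then $L_t=t\lambda_t$. Other volumes are needed only in Section~\ref{sec:repair}.

The map $L\mapsto\int(Lp-S_{t-1})_+$ lies between $L-(t-1)$ and $L$, and it is strictly increasing once it is positive. Since $S_t$ and $v_t$ are nondecreasing in $t$, we get
\begin{equation}\label{eq:basic}
L_{t-1}\le L_t,\qquad v_t\le L_t\le t-1+v_t\le2t,\qquad r_t\le L_tp/v_t .
\end{equation}

\subsection{Missing Mass and Mixture Weight}\label{sec:missing}

We begin with a necessary condition that holds on any space and does not depend on either model.

\begin{proposition}\label{pr:general}
Run \eqref{eq:ada} with $\sum_t\beta_t=\infty$ and any generator satisfying $Q_t\ll R_t$. Let $\delta_t=P_d(dP_{t-1}=0)$. If $\TV_t\to0$, then $\liminf_t\delta_t/\beta_t\le1$.
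\end{proposition}
\begin{proof}
Otherwise there is $\theta<1$ with $\lambda_t\le\beta_t/\delta_t\le\theta$ for all large $t$. As $\delta_t\le\TV_{t-1}$, also $\beta_t\to0$. Let $A_t=\{dP_t/dP_d>\sqrt\theta\}$, so that $P_d(A_t)\to1$. Let $t'\ge t$ be the last index for which $w_t=\prod_{t<u\le t'}(1-\beta_u)$ is at least $\sqrt\theta$. Then $w_t\to\sqrt\theta$.

By induction on $u\in(t,t']$, we have $(1-\beta_u)dP_{u-1}/dP_d>\theta\ge\lambda_u$ on $A_t$, and therefore $R_u(A_t)=Q_u(A_t)=0$. Hence $P_{t'}(A_t)\le w_t$ and $\TV_{t'}\ge P_d(A_t)-w_t\to1-\sqrt\theta$, a contradiction.
\end{proof}

\begin{remark}
The hypothesis $\delta<\beta$ appears in \cite[Theorem 2]{adagan} for an alternative target, which the algorithm does not use. Proposition~\ref{pr:general} shows that the algorithm itself needs an asymptotic form of it.
\end{remark}

\subsection{The Shape of the Mixture}

A region stops receiving centres once it rises above the water.

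\begin{lemma}\label{le:count}
If $k(x,y)\ge\kappa>0$ for all $x,y\in A$, then $\mu_T(A)\le1+L_T\sup_Ap/\kappa$.
\end{lemma}
\begin{proof}
Let $t\le T$ be the last round with $\xi_t(A)>0$, if there is one. Some $x\in A$ has $r_t(x)>0$, so $\kappa\mu_{t-1}(A)\le S_{t-1}(x)<L_tp(x)\le L_T\sup_Ap$. Finally $\mu_T(A)\le\mu_{t-1}(A)+1$.
\end{proof}

The next theorem holds for every generator, whatever its capacity or bias, and for every tail.

\begin{theorem}\label{th:shape}
Let $\eta_T=v_T/T$ for isolated modes and $\eta_T=C(v_T/T)^{2/(d+4)}$ for Gaussian modes. With $\ell_T=L_T/T$,
\[
\sup_x\bigl|dP_T(x)-\ell_Tp(x)\bigr|\le\eta_T,\qquad
\bigl|\TV_T-(1-\ell_T)_+\bigr|\le\int\min(p,\eta_T)\longrightarrow0 .
\]
In particular, AdaGAN satisfies $\TV_T=1-\lambda_T+o(1)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:shape}.
\end{proof}

\begin{remark}
AdaGAN computes $\lambda_T$ in every round in order to normalize its weights. This number is thus a free and asymptotically exact measurement of its own error.
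\end{remark}

\subsection{A Necessary and Sufficient Condition}

It remains to decide whether the level rises to $1$.

\begin{theorem}\label{th:main}
In either model, run AdaGAN with $\beta_t=1/t$ and a generator of capacity $m$.
\begin{enumerate}
\item[(a)] For an integer $C_0=C_0(d)$ and all $T$,
\[
\lambda_T\le\frac{2}{T\,\tau(C_0mT)} .
\]
If $n\tau(n)\to\infty$, then $\TV_T\to1$ on every run.
\item[(b)] If the generator is unbiased, then
\[
\E\,\TV_T\to0\quad\Longleftrightarrow\quad n\tau(n)\to0 .
\]
\item[(c)] For isolated modes and the greedy generator, $n\tau(n)\to0$ implies $\TV_T\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The criterion does not involve $m$, so no fixed increase in capacity changes the outcome.

\begin{corollary}\label{co:tails}
Run AdaGAN with $\beta_t=1/t$ and an unbiased generator of any finite capacity.
\begin{enumerate}
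\item[(a)] For isolated modes, $\E\,\TV_T\to0$ if and only if $i^2p_i\to0$.
\item[(b)] For Gaussian modes with $p(x)\asymp(1+|x|)^{-d-\alpha}$, we have $\E\,\TV_T\to0$ if $\alpha\ge d$, and $\TV_T\to1$ if $0<\alpha<d$. This applies when $\nu$ is a Student distribution with $\alpha$ degrees of freedom.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from $np_{2n}\le\tau(n)\le n^{-1}\sup_{i>n}i^2p_i$. For (b), let $V\asymp n\rho_n^d$ be the total volume of $n$ balls of radius $\rho_n$. They can cover a centred ball of volume comparable to $V$, and they always miss half of the centred ball of volume $2V$. Hence $\tau(n)\asymp V^{-\alpha/d}\asymp n^{-\alpha/d}(\log n)^{-\alpha/2}$.
\end{proof}

In dimension $1000$, a distribution with $900$ finite moments can therefore be too heavy-tailed for AdaGAN with these generators.

\section{Choosing the Weights}\label{sec:weights}

\subsection{Other mixture weights $\beta$}\label{sec:beta}

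A larger $\beta_t$ raises the level, but it also makes the mixture forget old components sooner. The two effects cancel up to a logarithm.

\begin{theorem}\label{th:schedule}
Run \eqref{eq:ada}.
\begin{enumerate}
\item[(a)] In either model, suppose $n\tau(n)/\log n\to\infty$. For all $m$ and $\varepsilon>0$ there is $\beta_0>0$ with the following property. For every generator of capacity $m$ and every nonincreasing schedule with $\sum_t\beta_t=\infty$ and $\lim_t\beta_t<\beta_0$,
\[
\liminf_T\TV_T\ge1-\varepsilon .
\]
In particular $\TV_T\to1$ if $\beta_t\to0$.
\item[(b)] For isolated modes, suppose $n\tau(n)/\log n\to0$. With the resampling generator for $m=1$ and $\beta_t=\beta$ for all $t\ge2$,
\[
\lim_{\beta\to0}\ \limsup_T\ \frac1T\sum_{t\le T}\E\,\TV_t=0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:schedule}.
\end{proof}

Part (a) holds run by run, so the schedule may depend on the data. It covers Zipf exponents $s<2$ and Student tails with $\alpha<d$. Part (b) shows that its logarithm is necessary.

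\begin{remark}
A summable schedule leaves the first component a weight $w=\prod_{t\ge2}(1-\beta_t)>0$ forever. It therefore fails on isolated modes whenever $p_1+\dots+p_m<w$.
\end{remark}

\subsection{Separating the reweighting from the mixing}\label{sec:repair}

In AdaGAN one number serves both as the volume of water and as the weight of the new component. The first should exceed the missing mass, and the second should be small. Algorithm~\ref{alg} uses two numbers. Substituting $\tilde\beta_t$ into the first formula of \eqref{eq:ada} shows that its target is exactly \eqref{eq:level}. It needs no discriminator or generator beyond those that AdaGAN already trains.

\begin{algorithm}[h]
\caption{AdaGAN with separate weights for reweighting and mixing. The default is $v_t=t/\log(et)$.}\label{alg}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE $\tilde\beta_t\leftarrow v_t/(t-1+v_t)$
\STATE Compute the AdaGAN target $R_t$ for the mixture $P_{t-1}$ and the weight $\tilde\beta_t$.
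\STATE Train $Q_t$ on $R_t$.
\STATE $P_t\leftarrow(1-1/t)P_{t-1}+Q_t/t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:repair}
In either model, run Algorithm~\ref{alg} with an unbiased generator. If $\tau(\lceil\sqrt t\rceil)=o(v_t/t)$, then $\E\,\TV_T\to0$. Such volumes exist for every $P_d$. The default volumes work for all isolated modes with finite entropy, and for all Gaussian modes with $\int\log(1+|x|)\,dP_d<\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:repair}.
\end{proof}

\section{Toy Distributions}\label{sec:toy}

We compare AdaGAN, with $\beta_t=1/t$, against bagging, which trains every component on $P_d$ itself. The comparison is analytical, and we report no simulations.

\subsection{Zipf frequencies}

\begin{theorem}\label{th:zipf}
Consider isolated modes with $p_i\sim ci^{-s}$, $s>1$, and the resampling generator with $m=1$. Put $\gamma=c^{1/s}\,\Gamma(1-1/s)$. The following hold almost surely.
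\begin{enumerate}
\item[(a)] If $s>2$, then $\TV_T\sim\gamma\,2^{-1/s}\,T^{2/s-1}$.
\item[(b)] If $s=2$, then $\lambda_T\to\theta$ and $\TV_T\to1-\theta$, where $\theta\in(0,1)$ solves $\theta+\sqrt{\pi c\,\theta/2}=1$.
\item[(c)] If $s<2$, then $\TV_T\to1$, and $P_T(i)\sim s\gamma^{-s}\,T^{s-2}\,p_i$ for each fixed $i$. The mass of the missing modes is asymptotic to $(\gamma^s/s)\,T^{1-s}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:zipf}.
\end{proof}

For $c=6/\pi^2$, part (b) gives $1-\theta=0.610\ldots$. Bagging returns the empirical distribution of $T$ draws. Its expected error is at most $\frac12\sum_i\min(\sqrt{p_i/T},2p_i)$, which always tends to $0$. For $s>2$ its order is $T^{-1/2}$, the lower bound coming from the first mode. This gives the following picture.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $1<s<2$ & $s=2$ & $2<s<4$ & $s>4$\\ \hline
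AdaGAN & $\to1$ & $\to1-\theta$ & $T^{2/s-1}$ (slower) & $T^{2/s-1}$ (faster)\\ \hline
Bagging & $\to0$ & $\to0$ & $T^{-1/2}$ & $T^{-1/2}$\\ \hline
\end{tabular}
\end{center}

\begin{remark}
In case (c) the missing mass is within a constant factor of $\tau(T)$, the least possible for $T$ modes. An evaluation that records only which modes are generated would rate AdaGAN as nearly optimal, while the probability of generating a cat tends to zero.
\end{remark}

\subsection{Gaussian mixtures}

On Gaussian modes the resampling generator blurs its target, and bagging converges to $P_d*\phi$ instead of $P_d$. On light tails AdaGAN corrects this.

\begin{theorem}\label{th:gauss}
Consider Gaussian modes and any unbiased generator. If $\nu$ has compact support, then
\[
\E\,\TV_T=O\bigl(T^{-2/(d+4)}(\log T)^{d/4}\bigr).
\]
If $P_d$ is the standard normal distribution, then $\E\,\TV_T\ge T^{-2/(d+4)}/C$.
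\end{theorem}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

\section{Conclusion}

With a generator that collapses, AdaGAN learns the relative frequencies of the data correctly, but it can lose any fraction of its mass to the tail. For unbiased generators it loses none exactly when $n$ modes cover all but $o(1/n)$ of the data. The cause is that a single weight controls both the reweighting and the mixing, and separating the two restores convergence.

Our generators are idealized, and we assumed exact density ratios. A finite training set has finitely many modes, and there Theorem~\ref{th:main}(a) describes the rounds before they are exhausted. We have not treated non-monotone schedules or learned discriminators.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{th:shape}}\label{app:shape}

For Gaussian modes and a finite signed measure $e$, let
\[
\|e\|^2=\int Ke\,de=(2\pi)^{-d}\int\hat\phi\,|\hat e|^2,\qquad \hat\phi(\omega)=\exp(-|\omega|^2/2).
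\]
We first show that a smooth deficit of small volume cannot be deep.

\begin{lemma}\label{le:depth}
Let $y=Ke$ and $y_-=\max(-y,0)$. Then $\sup|y|\le\|e\|$ and $\|y\|_{L^2}\le\|e\|$. If $\int y_-\le v$, then
\[
\sup y_-\le Cv^{2/(d+2)}\|e\|^{d/(d+2)} .
\]
\end{lemma}
\begin{proof}
The $L^2$ bound follows from Plancherel's identity and $\hat\phi\le1$. Fourier inversion and Cauchy--Schwarz give $|y|\le\sqrt{\phi(0)}\|e\|\le\|e\|$. In the same way, $|\partial_u^2y|\le\sqrt{3\phi(0)}\|e\|\le2\|e\|$ for every unit vector $u$.

Suppose $h=\sup y_->0$. Since $y$ vanishes at infinity, it attains the value $-h$ at some $x_0$, where its gradient is zero. Thus $y(x)\le-h+\|e\|\,|x-x_0|^2$. Integrating gives $v\ge h^{1+d/2}\|e\|^{-d/2}/C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:shape}]
For isolated modes, Lemma~\ref{le:count} gives $S_T(i)-L_Tp_i\le1$, and \eqref{eq:level} gives $L_Tp_i-S_T(i)\le v_T$. This is the first claim.

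For Gaussian modes, we follow the signed measure $e=\mu-L\nu$ from its initial value $0$ through rounds $1,\dots,T$. Let $y=Ke$ and $L_0=0$. We split round $t$ into two moves.

In the first move, $\mu=\mu_{t-1}$ is fixed and $L$ increases continuously from $L_{t-1}$ to $L_t$. Throughout, $\int y_-\le v_t\le v_T$. By Lemma~\ref{le:depth},
\[
\frac{d}{dL}\|e\|^2=-2\int y\,d\nu\le2\sup y_-\le Cv_T^{2/(d+2)}\|e\|^{d/(d+2)} .
\]
In the second move we add $\xi_t$. This changes $\|e\|^2$ by $2\int y\,d\xi_t+\|\xi_t\|^2$. The change is at most $\phi(0)\le1$, because $\xi_t$ is concentrated on $\{y<0\}$.

Let $N$ be the largest value of $\|e\|$ along this path. The total increase of $L$ is at most $2T$, so
\[
N^2\le T+CTv_T^{2/(d+2)}N^{d/(d+2)} .
\]
Hence either $N^2\le2T$ or $N^{(d+4)/(d+2)}\le CTv_T^{2/(d+2)}$. In both cases
\begin{equation}\label{eq:energy}
N\le CT\,(v_T/T)^{2/(d+4)} .
\end{equation}
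At the end of the path $y=S_T-L_Tp$, and the first claim follows from $\sup|y|\le N$.

In both models we now have $|\min(p,dP_T)-\min(p,\ell_Tp)|\le\min(p,\eta_T)$. Integrating gives the second claim, and the bound tends to $0$ by dominated convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

We use two lemmas. The first limits how much a few centres can cover, and the second says when no mass escapes. For isolated modes, ``bounded'' means finite, and a ball is a single point.

\begin{lemma}\label{le:reach}
There is an integer $C_0=C_0(d)$ with the following property. If $\xi$ is a finite measure supported on at most $mj$ points, then there is a set $U$ such that
\[
\int_{U^c}K\xi\le\xi(\X)/j^2
\qquad\text{and}\qquad
P_d\bigl((U\cup B)^c\bigr)\ge\tau(C_0mj+n_B)
\]
for every set $B$ that can be covered by $n_B\ge0$ unit balls.
\end{lemma}
\begin{proof}
For isolated modes take $U$ to be the support of $\xi$ and $C_0=1$. For Gaussian modes, choose $a=a(d)$ so that a standard normal vector has norm above $a\rho_j$ with probability at most $j^{-2}$, for all $j$. Let $U$ be the union of the balls of radius $a\rho_j$ around the support points. Each is covered by $C_0$ balls of radius $\rho_j$, and $\rho_n\ge1$ is increasing in $n$.
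\end{proof}

A \emph{cell} is a single mode in the first model and a half-open unit lattice cube in the second. For a union $A$ of cells, $\#A$ is their number. We write $A^+$ for $A$ itself in the first model and for its $1$-neighbourhood in the second. Every cell $J$ satisfies
\begin{equation}\label{eq:cell}
k\ge1/C\ \text{ on }J\times J,\qquad\sup_Jp\le C\,P_d(J^+).
\end{equation}
For the second bound in the Gaussian case, note that $\phi(w+u)+\phi(w-u)\ge2e^{-1/2}\phi(w)$ for $|u|\le1$. Integrating over $u$ and against $\nu$ bounds $p(x)$ by $C$ times the mass of the unit ball around $x$.

\begin{lemma}\label{le:tight}
Suppose that for every $\varepsilon>0$ there are deterministic unions of cells $A_T$ with
\[
\limsup_T\frac{\#A_T+\E\,\mu_T(A_T^c)}{T}\le\varepsilon .
\]
Then $\E\,\TV_T\to0$. This holds for any volumes $v_t$.
\end{lemma}
\begin{proof}
Choose a finite union of cells $B$ with $P_d((B^c)^+)\le\varepsilon$. Apply Lemma~\ref{le:count} and \eqref{eq:cell} to each cell of $A_T\setminus B$. The sets $J^+$ have bounded overlap and $L_T\le2T$, so
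\[
\mu_T(A_T\setminus B)\le\#A_T+C\varepsilon T .
\]
Thus $\limsup_T\E\,\mu_T(B^c)/T\le C\varepsilon$. Choose a bounded set $B'$ that receives mass at least $1-\varepsilon$ from every kernel centred in $B$. Then $\limsup_T\E\,P_T(B'^c)\le C\varepsilon$.

By Theorem~\ref{th:shape}, $P_T(B')\le\ell_T+|B'|\eta_T$, where $|B'|$ is the cardinality or volume of $B'$. Hence $\limsup_T\E(1-\ell_T)_+\le C\varepsilon$. As $\varepsilon$ is arbitrary, the second claim of Theorem~\ref{th:shape} finishes the proof.
\end{proof}

For an unbiased generator and a deterministic set $W$, \eqref{eq:basic} gives
\begin{equation}\label{eq:outside}
\E\,\mu_T(W^c)=\sum_{t\le T}\E\,R_t(W^c)\le\frac{2T^2}{v_T}\,P_d(W^c).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Part (a).} Apply Lemma~\ref{le:reach} to $\mu_{t-1}$ with $j=t$. Integrating $r_t\ge L_tp-S_{t-1}$ over $(U\cup B)^c$ gives
\begin{equation}\label{eq:drain}
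R_t(B^c)\ge L_t\,\tau(C_0mt+n_B)-1/t .
\end{equation}
With $B=\emptyset$ this is the stated bound on $\lambda_t=L_t/t$. If $n\tau(n)\to\infty$, then $\lambda_T\to0$, and Theorem~\ref{th:shape} gives $\TV_T\to1$.

\emph{Part (b), necessity.} Suppose $\E\,\TV_T\to0$. By Theorem~\ref{th:shape}, $\E\,L_t\sim t$. Given $\varepsilon>0$, choose a bounded $B_0$ with $P_d(B_0^c)\le\varepsilon$. Choose a bounded $B$ such that every kernel centred outside $B$ gives $B_0$ mass at most $1/2$. Then $\mu_T(B^c)/T\le2P_T(B_0^c)$, and so
\[
\limsup_T\E\,\mu_T(B^c)/T\le2\varepsilon .
\]
On the other hand, unbiasedness and \eqref{eq:drain} give, for large $T$,
\[
\E\,\mu_T(B^c)\ge\bigl(\tfrac12+o(1)\bigr)T^2\,\tau(2C_0mT)-\log(eT).
\]
Hence $\limsup_TT\tau(2C_0mT)\le4\varepsilon$ for every $\varepsilon$. Since $\tau$ is monotone, $n\tau(n)\to0$.

\emph{Part (b), sufficiency.} Suppose $n\tau(n)\to0$. Fix $\varepsilon\in(0,1)$ and put $n=\lceil\varepsilon T\rceil$. For isolated modes take $A_T=\{1,\dots,n\}$. By \eqref{eq:outside}, $\E\,\mu_T(A_T^c)\le2T^2\tau(n)=o(T)$, and Lemma~\ref{le:tight} applies.

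For Gaussian modes, let $A_T$ be the union of the cells on which $\sup p>T^{-3/2}$. We first check that $\#A_T=o(T)$. Take $j=\lceil T^{3/4}\rceil$ balls of radius $\rho_j$ that miss a mass $O(1/j)$. There are $O(j\rho_j^d)$ cells $J$ for which $J^+$ meets these balls. Every other cell of $A_T$ has $P_d(J^+)\ge T^{-3/2}/C$ by \eqref{eq:cell}, so there are $O(T^{3/2}/j)$ of those. Both counts are $o(T)$.

Next, let $W$ be a union of $n$ balls of radius $\rho_n\le\rho_T$ with $P_d(W^c)\le\tau(n)+T^{-2}$. By \eqref{eq:outside}, $\E\,\mu_T(W^c)=o(T)$. The set $W\setminus A_T$ splits into at most $Cn$ pieces of diameter at most $\rho_T$. On each piece $p\le T^{-3/2}$ and $k\ge\phi(0)(eT)^{-1/2}$. By Lemma~\ref{le:count}, each piece has $\mu_T$-mass at most $C$. Therefore $\E\,\mu_T(A_T^c)\le C\varepsilon T+o(T)$, and Lemma~\ref{le:tight} applies.

\emph{Part (c).} We claim that the greedy generator satisfies
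\[
\xi_t(\{i>n\})\le4mL_t\,\tau(\lfloor n/2\rfloor).
\]
This is trivial if $L_t\tau(n)\ge1/2$. Otherwise $R_t(\{1,\dots,n\})\ge1/2$, so the heaviest mode of $R_t$ has mass at least $1/(2n)$. Each mode $i>n$ has mass at most $L_tp_{n+1}$. Thus $\xi_t(\{i>n\})\le2nmL_tp_{n+1}$, and $np_{n+1}\le2\tau(\lfloor n/2\rfloor)$ proves the claim.

With $n=\lceil\varepsilon T\rceil$ we get $\mu_T(\{i>n\})=o(T)$ on every run. Lemma~\ref{le:tight}, applied to that run, gives $\TV_T\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:schedule}}\label{app:schedule}

\emph{Part (a).} Write $dP_t=K\pi_t$, where $\pi_t=(1-\beta_t)\pi_{t-1}+\beta_t\xi_t$. Consider a round with $\beta=\beta_t\le1/e$, and let $j=\lceil\beta^{-1}\log(1/\beta)\rceil$. Then $1/j\le\beta\le2(\log j)/j$.

All earlier weights are at least $\beta$. Hence the components that precede the last $j$ have total weight at most $(1-\beta)^j\le\beta$ in $P_{t-1}$. Applying Lemma~\ref{le:reach} to the remaining components gives a set $U$ with $P_{t-1}(U^c)\le2\beta$ and $P_d(U^c)\ge\tau(C_0mj)$. Integrating \eqref{eq:ada} over $U^c$ yields $\beta\ge\lambda_t\tau(C_0mj)-2\beta$, so
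\[
\lambda_t\le\omega(\beta):=\frac{6\log j}{j\,\tau(C_0mj)} .
\]
By hypothesis $\omega(\beta)\to0$ as $\beta\to0$.

Let $J$ be a cell. If $\xi_t(J)>0$, the target is positive somewhere in $J$. Since $p\le1$ in both models, \eqref{eq:cell} then gives $(1-\beta_t)\pi_{t-1}(J)\le C\lambda_t$. In all cases,
\[
\pi_t(J)\le\max\bigl\{(1-\beta_t)\pi_{t-1}(J),\ C\omega(\beta_t)+\beta_t\bigr\}.
\]
As $\sum_t\beta_t=\infty$ and eventually $\beta_t<\beta_0$, we get $\limsup_t\pi_t(J)\le\sup_{\beta<\beta_0}(C\omega(\beta)+\beta)$.

Choose a bounded $B_0$ with $P_d(B_0^c)\le\varepsilon/3$. Choose a finite union of cells $B$ such that kernels centred outside $B$ give $B_0$ mass at most $\varepsilon/3$. For small enough $\beta_0$ we have $\limsup_t\pi_t(B)\le\varepsilon/3$. Then $\liminf_t\,(P_d(B_0)-P_t(B_0))\ge1-\varepsilon$.

\medskip
\emph{Part (b).} Let $\beta\le1/2$. We bound $\TV_t=\sum_i(P_t(i)-p_i)_+$ on three groups of modes.

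Let $H=\{i:p_i>\beta^{3/2}\}$. With $j=\lceil\beta^{-3/4}\rceil$ we have $|H|\le j+\tau(j)\beta^{-3/2}=o(1/\beta)$. A mode can be selected only if $(1-\beta)P_{t-1}(i)<p_i$. Hence $P_t(i)\le\max\{p_i+\beta,(1-\beta)^{t-1}\}$, and $H$ contributes at most $\beta|H|$ for large $t$.

For any set $A$, the sum $\sum_{t\le T}P_t(A)$ is at most $1/\beta$ plus the number of rounds that select a mode of $A$. It is therefore enough to bound the frequency of selection for the other modes.

If $i\notin H$ is selected in rounds $t$ and $t+u$, then $(1-\beta)^u\beta<\beta^{3/2}$, which forces $u\ge\log(1/\beta)/(4\beta)$. So the modes $i\le n$ outside $H$ have total frequency at most $4n\beta/\log(1/\beta)$. In each round, the probability of selecting some $i>n$ is at most $\tau(n)/\beta$. Altogether,
\[
\limsup_T\frac1T\sum_{t\le T}\E\,\TV_t\le\beta|H|+\frac{4n\beta}{\log(1/\beta)}+\frac{\tau(n)}{\beta}.
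\]
For $n=\lceil\varepsilon\beta^{-1}\log(1/\beta)\rceil$ we have $\tau(n)=o(\beta)$, and the right side tends to $4\varepsilon$ as $\beta\to0$. Since $\varepsilon$ is arbitrary, this proves the claim.\qed

\subsection{Proof of Theorem~\ref{th:repair}}\label{app:repair}

Let $n=\lceil\sqrt T\rceil$, and let $W$ be a union of $n$ balls as in the definition of $\tau$, with $P_d(W^c)\le\tau(n)+T^{-2}$. Let $A_T$ be the union of the cells that meet $W$. Then $\#A_T=o(T)$, and \eqref{eq:outside} gives $\E\,\mu_T(A_T^c)=o(T)$. Lemma~\ref{le:tight} now gives convergence.

For a given $P_d$, put $c_1=1$ and $c_u=\tau(\lceil\sqrt u\rceil)^{1/2}$ for $u\ge2$. This sequence is nonincreasing and tends to $0$. The volumes $v_t=\max_{u\le t}uc_u$ are nondecreasing, and $v_t/t\ge c_t$ is nonincreasing with limit $0$. They satisfy the hypothesis.

The default volumes satisfy it whenever $\tau(n)\log n\to0$. For isolated modes, $p_i\le1/i$ gives $\tau(n)\log n\le\sum_{i>n}p_i\log(1/p_i)$, which tends to $0$ if the entropy is finite. For Gaussian modes, $\tau(n)\le P_d(|x|>n^{1/d}/C)$, which is $o(1/\log n)$ if the logarithmic moment is finite.\qed

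\subsection{Proof of Theorem~\ref{th:zipf}}\label{app:zipf}

Let $D_T$ be the number of modes selected at least once in the first $T$ rounds. Let $M_n$ be the mass outside the first $n$ modes to be discovered, and put $\Lambda_T=\sum_{t\le T}L_t$. The following lemma says that AdaGAN discovers modes as fast as $\Lambda_T$ independent draws from $P_d$ would.

\begin{lemma}\label{le:clock}
Almost surely, $M_n\sim(\gamma^s/s)\,n^{1-s}$ and $D_T\sim\gamma\Lambda_T^{1/s}$.
\end{lemma}
\begin{proof}
We use two standard facts \cite[Chapter 2]{hh}. For adapted variables in $[0,1]$, their sum and the sum of their conditional means are almost surely both finite or both infinite. A martingale with bounded increments converges almost surely on the event that its conditional variances are summable.

By \eqref{eq:level}, an undiscovered mode $i$ is selected in round $t$ with conditional probability exactly $L_tp_i$. So the indicator $\chi_t$ of a discovery has conditional mean $L_tM_{D_{t-1}}$. Since $L_t\ge1$ and $M_n>0$, the first fact gives $D_t\to\infty$.

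Given a discovery, the new mode is chosen in proportion to $p_i$. The order of discovery therefore has the same law as the increasing order of independent exponential variables $E_i$ with rates $p_i$. Put
\[
N(x)=\sum_i\mathbf 1[E_i\le x],\qquad U(x)=\sum_ip_i\mathbf 1[E_i>x].
\]
Comparing sums with integrals, as in \cite{karlin,ghp}, gives $\E N(x)\sim\gamma x^{1/s}$ and $\E U(x)\sim(\gamma/s)x^{1/s-1}$. Moreover $\operatorname{Var}N(x)\le\E N(x)$ and $\operatorname{Var}U(x)\le\sum_ip_i^2e^{-p_ix}=O(x^{1/s-2})$.

Both relative variances are thus $O(x^{-1/s})$. Chebyshev's inequality along $x=j^{2s}$, the Borel--Cantelli lemma and monotonicity show that $N$ and $U$ are almost surely asymptotic to their means. Evaluating them at the $n$-th smallest $E_i$ proves the first claim.

Now let $G(n)=\sum_{j<n}1/M_j$, so that $G(n)\sim(n/\gamma)^s$. The process $Y_T=G(D_T)-\Lambda_T$ has increments $\chi_t/M_{D_{t-1}}-L_t$, which have conditional mean zero. The sequence $a_t=G(D_{t-1}+1)$ is predictable and increases to infinity. The normalized increment $(Y_t-Y_{t-1})/a_t$ is bounded by $1$. Its conditional variance is at most the conditional mean of $\chi_tz_{D_{t-1}}$, where
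\[
z_n=\bigl(M_nG(n+1)\bigr)^{-2}\le1,\qquad z_n\sim s^2/n^2 .
\]
Since $\sum_t\chi_tz_{D_{t-1}}=\sum_nz_n<\infty$, the two facts show that $\sum_t(Y_t-Y_{t-1})/a_t$ converges. By Kronecker's lemma $Y_T/a_T\to0$. As $a_T\sim G(D_T)$, we conclude that $\Lambda_T\sim G(D_T)\sim(D_T/\gamma)^s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:zipf}]
By \eqref{eq:level} and the definition of total variation,
\[
T-L_T=\sum_i\bigl(S_{T-1}(i)-L_Tp_i\bigr)_+,\qquad T\cdot\TV_T=\sum_i\bigl(S_T(i)-Tp_i\bigr)_+ .
\]
In each sum, undiscovered modes contribute $0$. A discovered mode contributes at most $1$, by Lemma~\ref{le:count}, and at least $1-\min(1,Tp_i)$. Since $\sum_i\min(1,Tp_i)=O(T^{1/s})$,
\begin{equation}\label{eq:balance}
T-L_T=D_T+O(T^{1/s}),\qquad T\cdot\TV_T=D_T+O(T^{1/s}).
\end{equation}
We work on the almost sure event of Lemma~\ref{le:clock}.

\emph{Case $s>2$.} From $\Lambda_T\le T^2$ we get $D_T=o(T)$, and hence $L_T\sim T$. Then $\Lambda_T\sim T^2/2$ and $D_T\sim\gamma(T^2/2)^{1/s}$. Now \eqref{eq:balance} gives (a).

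\emph{Case $s=2$.} Here $\gamma=\sqrt{\pi c}$, and \eqref{eq:balance} reads
\[
\lambda_T+\gamma\sqrt{\Lambda_T/T^2}\to1 .
\]
Fix $\theta'>\theta$ and put $\Delta_T=\Lambda_T-\theta'T(T+1)/2$. If $T$ is large and $\Delta_T>0$, then $\lambda_T\le1-\gamma\sqrt{\theta'/2}+o(1)<\theta$. In that case $\Delta_T-\Delta_{T-1}=T(\lambda_T-\theta')<0$. So eventually $\Delta_T\le\max(0,\Delta_{T-1})$, and $\Delta_T$ is bounded above.

The same argument with $0<\theta'<\theta$ and the inequalities reversed shows that the corresponding $\Delta_T$ is bounded below. Hence $\Lambda_T/T^2\to\theta/2$ and $\lambda_T\to\theta$. By \eqref{eq:balance}, $\TV_T\to1-\theta$.

\emph{Case $s<2$.} By Theorem~\ref{th:main}(a), $L_T=o(T)$. Hence $D_T\sim T$, $\TV_T\to1$ and $\Lambda_T\sim(T/\gamma)^s$. Since $L_t$ is monotone, $L_T$ lies between its averages over $((1-\varepsilon)T,T]$ and $(T,(1+\varepsilon)T]$. Letting $T\to\infty$ and then $\varepsilon\to0$ gives $L_T\sim s\gamma^{-s}T^{s-1}$.

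By Theorem~\ref{th:shape}, $|S_T(i)-L_Tp_i|\le1$, which gives the asymptotics of $P_T(i)$. The missing mass is $M_{D_T}\sim(\gamma^s/s)T^{1-s}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:gauss}}\label{app:gauss}

\emph{Upper bound.} As $\nu$ has compact support, there is a ball $W$ of radius $O(\rho_T)$ with $P_d(W^c)\le T^{-2}$. By \eqref{eq:outside}, $\E\,\mu_T(W^c)\le2$. Enlarging the radius by $O(\rho_T)$ gives a ball $B$ with $\E\,P_T(B^c)\le3/T$. Since $\lambda_T\le1$,
\[
\TV_T=\int(dP_T-p)_+\le|B|^{1/2}\,\|dP_T-\lambda_Tp\|_{L^2}+P_T(B^c).
\]
By Lemma~\ref{le:depth} and \eqref{eq:energy}, the $L^2$ norm is at most $CT^{-2/(d+4)}$. Also $|B|^{1/2}=O((\log T)^{d/4})$.

\emph{Lower bound.} Lemma~\ref{le:depth} and \eqref{eq:energy} give $\sup r_t\le CT^{d/(d+4)}$ for all $t\le T$. Hence there is a radius $u=T^{-1/(d+4)}/C\le1$ such that $R_t(|x|>u)\ge1/2$ for all $t\le T$. By unbiasedness, $\E\,\mu_T(|x|>u)\ge T/2$.

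The function $e^{-|x|^2/2}$ takes values in $[0,1]$. Its mean under the standard Gaussian centred at $z$ is $2^{-d/2}e^{-|z|^2/4}$. Using it as a test function,
\[
\E\,\TV_T\ge\frac{2^{-d/2}}{T}\,\E\int\bigl(1-e^{-|z|^2/4}\bigr)\,\mu_T(dz)\ge2^{-d/2-1}\bigl(1-e^{-u^2/4}\bigr)\ge T^{-2/(d+4)}/C .\qquad\square
\]

\end{document}
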